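# Information Fusion Beyond Least Violation: A Recombination Criterion for Non-Smooth Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n\ge2$ bounded parameters tied together by a bounded, possibly discontinuous law. A fuser for each parameter must be chosen from its own class of finite pseudo-dimension, using a sample with unknown distribution, so that the expected violation of the law is nearly minimal. Earlier methods minimize the violation on the sample. We determine the laws for which *some* method succeeds for all such classes. Two conditions are together necessary and sufficient: a uniform bound on the oscillations of the law in each parameter, and a one-sided recombination property. Bounded variation in each parameter is not sufficient, contrary to an earlier claim, and uniform convergence of the empirical violation is not necessary. For every binary-valued law satisfying the two conditions, accuracy $\epsilon$ at pseudo-dimension $d$ is attained with $O(d/\epsilon^n)$ observations, up to logarithmic factors. For every $n$, we construct such a law and fuser classes for which $\Omega(d/\epsilon^n)$ observations are required. The results are proved for discrete distributions, and extend to all others under a measurability condition.

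**Keywords and Phrases:** Physical laws, information fusion, pseudo-dimension, learning without uniform convergence, finite sample bounds.

## 1 Introduction

We consider a system whose parameters are accessible only through imperfect sensors and estimators. No actual values are available for training a fuser, but the parameters are known to obey a law. Rao, Reister and Barhen [10] proposed to fix a fuser class for each parameter and to select the fusers that least violate the law on a sample. They obtained distribution-free guarantees for Lipschitz laws. In [11] they stated a sample size of order $\epsilon^{-2}\ln(1/\epsilon)$ for laws of bounded variation in each parameter and classes of finite pseudo-dimension (see also [12]).

These analyses rest on uniform convergence of the empirical violation. General composition theorems provide it for continuous laws [5, 14], with finer bounds for Lipschitz and shift-commuting rules [1, 3]. The purpose of fusion, however, is only to find one good fuser. We therefore ask: *which laws permit fusion by some method, even where least violation fails, and how large must the sample be?*

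The answer depends on a particular feature of the formulation in [10, 11]. The fusers of different parameters are chosen separately, so the components of several poor composite fusers can be recombined into a new one. For bounded laws of $n\ge2$ bounded parameters, we show the following.

- A law permits fusion for all classes of finite pseudo-dimension exactly when its oscillation number and recombination number are finite at every scale (Theorem 1). The law $\mathbf 1_{\{p_1=p_2\}}$ qualifies, although uniform convergence fails for it, whereas $\mathbf 1_{\{p_1\ne p_2\}}$ does not. Hence no condition that treats $L$ and $1-L$ alike can be exact. This excludes conditions on smoothness, variation or covering numbers. The second law also contradicts Theorem 1 of [11].
- For a qualifying law, the sample size is at most linear in the pseudo-dimension $d$. If the law is binary-valued, it is $O(d\epsilon^{-n}\ln^3(2/\epsilon))$ at fixed confidence (Theorem 2).
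- The exponent $n$ is attained by a qualifying binary-valued law with suitable classes (Theorem 4). Thus the familiar exponent 2 does not hold in general, even where fusion is possible.

The method has two steps:

1. One part of the sample is used to replace every composite fuser by a tree of surrogates, whose branches make up a finite list; and
2. The other part is used to select a member of this list.

Several ideas come from earlier work. Shalev-Shwartz et al. [13] showed that general learning problems can be solvable without uniform convergence. Validating a random list that serves each fixed target is the non-uniform cover technique of Hopkins et al. [8]. For two parameters and binary values, our recombination condition is the equation property of Pillay and Srour [9]. Under the name of bounded semi-ladder index, Fabiański et al. [6] used it to bound the number of rounds of a search, and Lemma 2 adapts that idea. Arbitrary integer exponents also occur in the different problem of learning from demonstrations [7]. To our knowledge, the characterization, the surrogate construction and the exponent $n$ for fusion are new.

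In Section 2, we formulate the problem and state the characterization. We present the method in Section 3, prove necessity in Section 4, and derive the lower bound in Section 5.

## 2 Physical Laws and Recombination

After scaling, the parameter vector $p=(p_1,\dots,p_n)$ lies in $I^n$, where $I=[0,1]$ and $n\ge2$. A *law* is a function $L:I^n\to[0,1]$ that gives the magnitude of violation. An *observation* $x\in X$ consists of all measurements and estimates, and has an unknown joint distribution $P$.

For each $i$ we are given a nonempty class $\mathcal F_i$ of fusers $f_i:X\to I$. The *composite fusers* are the members of $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_n$. Writing $Ph=\int h\,dP$, we put

$$\ell_f(x)=L(f_1(x),\dots,f_n(x)),\qquad E(f)=P\ell_f,\qquad E^*=\inf_{f\in\mathcal F}E(f).$$

A *fusion rule* maps an iid sample of size $s$ to some $\hat f\in\mathcal F$. It may be randomized, and may depend on $L$ and $\mathcal F$. We require that, for every $P$,

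$$\mathbf P\big[E(\hat f)-E^*>\epsilon\big]\le\delta. \tag{2.1}$$

The *pseudo-dimension* of $\mathcal F_i$ is the largest number of pairs $(x_k,r_k)$ on which the indicators $\mathbf 1_{\{g(x_k)>r_k\}}$, $g\in\mathcal F_i$, realize all binary vectors [2]. We call $L$ *fusable* if, for all classes of finite pseudo-dimension and all $\epsilon,\delta>0$, some rule satisfies Eq. (2.1) with finite $s$.

In [11], $f_i$ uses only the measurements and estimates of $p_i$, and $\mathcal F_i$ has the *isolation property*: it contains the projection onto each of them. Our upper bound needs neither restriction. Our lower bounds observe both, with one sensor per parameter, in which case isolation means that $\mathcal F_i$ contains the identity.

We take $P$ to have countable support, so that no measurability questions arise. Our guarantee then extends to any $P$ for which each $\ell_f$ is measurable and $\ell_{\hat f}(x)$ is jointly measurable in the sample and $x$. To see this, apply Eq. (2.1) to the empirical distribution of $q$ draws from $P$, and let $q\to\infty$. With probability tending to one, the $s$ resampled indices are distinct, and the other $q-s$ draws estimate $E(\hat f)$ and any fixed $E(f)$ to any given precision.

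We now define two quantities for each $\gamma>0$. A *$\gamma$-jump* of $h:I\to\mathbb R$ is an interval $(u,v)$ with $|h(u)-h(v)|>\gamma$. The *oscillation number* $V(\gamma)$ is the supremum, over all axis-parallel lines, of the number of disjoint $\gamma$-jumps of $L$ along the line. If the variation along every such line is at most $V_0$, then $V(\gamma)\le V_0/\gamma$.

A *recombination* of a sequence $p^1,\dots,p^K\in I^n$ is a point $(p_1^{k_1},\dots,p_n^{k_n})$ with $k_1<\dots<k_n$. The *recombination number* $K(\gamma)$ is the least $K\ge n$ such that every sequence of length $K$ has a recombination with

$$L(p_1^{k_1},\dots,p_n^{k_n})\le\max_k L(p^k)+\gamma. \tag{2.2}$$

It is infinite if no such $K$ exists. Both numbers are nonincreasing in $\gamma$. For binary-valued laws they are constant on $0<\gamma<1$.

**Theorem 1** *A law $L:I^n\to[0,1]$ is fusable if and only if $V(\gamma)$ and $K(\gamma)$ are finite for every $\gamma>0$.*

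The two directions follow from Theorems 2 and 3. Continuous laws satisfy both conditions, by uniform continuity and because a long sequence has $n$ terms in one small cube.

**Example 1:** Let $L(p)=\min(p_1,p_2)/\max(p_1,p_2)$, with $L(0,0)=0$. This is a scale-free form of the complementarity law $p_1p_2=0$. Its variation along axis-parallel lines is at most 2.

Suppose that a sequence of length $K$ has no recombination satisfying Eq. (2.2), where $\gamma<1$. Then $L(p_1^k,p_2^K)>\gamma$ for $k<K$, so these $\ln p_1^k$ lie in an interval of length $2\ln(1/\gamma)$. They are more than $\gamma$ apart, since $L$ is 1-Lipschitz in $\ln p_1$ and $L(p_1^k,p_2^l)>L(p^l)+\gamma$ for $k<l$. Hence $K(\gamma)\le(2/\gamma)\ln(1/\gamma)+3$, and $L$ is fusable.

The law $1-L$ measures the relative discrepancy between $p_1$ and $p_2$. It vanishes at the points $(2^{-k},2^{-k})$ and is at least $1/2$ at all their recombinations. Hence it is not fusable, although it has only one discontinuity. $\square$

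**Example 2:** A *box* is a product of $n$ nonempty sets, called its sides. A family of boxes is *separated* if any two members have disjoint sides in at least two coordinates. Let $L$ be the indicator of the union of a separated family, where each side is a union of at most two intervals. We claim that

$$V(\gamma)\le4,\qquad K(\gamma)\le2n-1. \tag{2.3}$$

An axis-parallel line meets at most one box, which gives the first bound. For the second, suppose that $L$ vanishes at $p^1,\dots,p^{2n-1}$ and equals 1 at all their recombinations. Any increasing index tuple can be changed into $(1,\dots,n)$ one index at a time, through increasing tuples. Hence all recombinations lie in one box. For each $i$, some increasing tuple has $k_i=n$. Thus $p^n$ lies in that box, a contradiction.

Taking single points as boxes, we see that exclusion laws such as $\mathbf 1_{\{p_1=p_2\}}$ and $\mathbf 1_{\{p_1+p_2=p_3\}}$ are fusable. $\square$

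## 3 Data Fusion Based on Recombination

Throughout, $C_n$ and $c_n$ denote positive constants that depend only on $n$, and may change from line to line.

**Theorem 2** *Let $0<\epsilon<1$, $0<\delta\le1/2$ and $\gamma=\epsilon/(12n)$. Suppose that $K=K(\gamma)$ and $V=V(\gamma)$ are finite, and that each $\mathcal F_i$ has pseudo-dimension at most $d$, where $d\ge1$. Then a fusion rule satisfies Eq. (2.1) with a sample of size*

$$s\le C_n\frac{d\,K^{n-1}}{\epsilon^n}\Lambda^3,\qquad\text{where}\quad\Lambda=\ln\frac{K(V+1)}{\gamma\delta}. \tag{3.1}$$

We use three standard facts.

(i) *Sauer's lemma* [2]. Fix $k\ge d$ pairs, each consisting of a point $x$ and an initial interval of $I$, open or closed. As $g$ ranges over $\mathcal F_i$, the memberships of the values $g(x)$ in these intervals form at most $(ek/d)^d$ vectors.

(ii) *The net bound* [4]. Suppose that a family of sets has at most $\Pi$ traces on any $2s$ points, and $s\ge8/\gamma$. Then a sample of size $s$ meets all members of probability above $\gamma$, except with probability $2\Pi\,2^{-\gamma s/2}$.

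(iii) *Bernstein's inequality.* If $|h|\le1$, its mean over $s$ observations is within $\sqrt{2HPh^2/s}+2H/s$ of $Ph$, except with probability $2e^{-H}$.

In Lemmas 1–4, $\gamma\in(0,1]$ is arbitrary, and $K\ge K(\gamma)$ and $V\ge V(\gamma)$ are integers. For $1\le j\le n$, $a\in I^{j-1}$ and a box $B\subseteq I^n$, define

$$M_a(u;B)=\inf\{L(a,u,y):y\in B_{j+1}\times\dots\times B_n\},\qquad u\in I.$$

This is the least violation still available in $B$ once the first $j$ parameters are set. For $j=n$ it equals $L(a,u)$. We first show that recombination controls its oscillation.

**Lemma 1** *For every $a$ and $B$, the set $I$ can be partitioned into at most $N=\lfloor K^n(V+1)/\gamma\rfloor+1$ intervals, possibly single points, on each of which $M_a(\cdot;B)$ varies by at most $3\gamma$.*

**Proof:** Write $M=M_a(\cdot;B)$, and consider $r$ disjoint $3\gamma$-jumps of $M$. Name the endpoints of the $k$th jump $u^k,v^k$ so that $M(v^k)>M(u^k)+3\gamma$. The intervals $(M(u^k),M(v^k)-2\gamma)$ lie in $[0,1]$ and have length above $\gamma$. Hence some $\alpha$ belongs to $q\ge\gamma r$ of them. For each of these $q$ indices, choose $y^k\in B_{j+1}\times\dots\times B_n$ with $L(a,u^k,y^k)<\alpha$.

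Suppose that $q\ge K$. Any $K$ of the points $(a,u^k,y^k)$ have a recombination with value below $\alpha+\gamma$. By double counting, at least $\binom qn/\binom Kn$ increasing index tuples give such a value. Group these tuples by the $n-1$ indices other than $k_j$. Some group has at least

$$\frac{\binom qn}{\binom Kn\binom q{n-1}}=\frac{q-n+1}{n\binom Kn}$$

members. They share one vector $y\in B_{j+1}\times\dots\times B_n$, and each index $k=k_j$ occurring in the group satisfies

$$L(a,u^k,y)<\alpha+\gamma,\qquad L(a,v^k,y)\ge M(v^k)>\alpha+2\gamma.$$

These are disjoint $\gamma$-jumps along one line, so the group has at most $V$ members. Thus $q\le K^n(V+1)$, which also holds if $q<K$. It follows that $r\le N-1$.

Let $\rho(u)$ be the largest number of disjoint $3\gamma$-jumps of $M$ within $[0,u]$. This function is nondecreasing, takes at most $N$ values, and increases across every $3\gamma$-jump. Its level sets form the partition. $\square$

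**Lemma 2** *Let $j<n$ and $a\in I^{j-1}$. For boxes $B^0\supseteq\dots\supseteq B^T$ and numbers $u^1,\dots,u^T\in I$,*

$$\sum_{t=1}^T\big[M_a(u^t;B^t)-M_a(u^t;B^{t-1})\big]\le K+\gamma T.$$

**Proof:** Suppose that some $\alpha$ belongs to $K$ of the intervals $\big(M_a(u^t;B^{t-1}),\,M_a(u^t;B^t)-\gamma\big)$. For each such $t$, choose $y^t\in\prod_{i>j}B_i^{t-1}$ with $L(a,u^t,y^t)<\alpha$.

A recombination of these points has the form $(a,u^t,y)$, where the coordinates of $y$ come from indices later than $t$. Hence $y\in\prod_{i>j}B^t_i$, and the value is at least $M_a(u^t;B^t)>\alpha+\gamma$. This contradicts Eq. (2.2). Since the intervals lie in $[0,1]$, their total length is at most $K$, which proves the lemma. $\square$

We now describe a search for a fixed target $p\in I^n$. Let $T=\lceil K/\gamma\rceil$. Consider the tree of depth $n$ in which nodes of depth below $n-1$ have $T$ children, and nodes of depth $n-1$ have one child. It has $T^{n-1}$ branches and $W\le nT^{n-1}$ nodes other than the root.

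The search visits these nodes in depth-first order and maintains a box $B$, initially $I^n$. At a node $v$ of depth $j$, let $a\in I^{j-1}$ consist of the numbers assigned to its proper ancestors other than the root. The following is done.

1. In the partition of Lemma 1 for $M_a(\cdot;B)$, find the interval $J_v$ containing $p_j$. Replace $B_j$ by $B_j\cap J_v$.
2. Assign an arbitrary number $a_v\in I$ to $v$. The node is *missed* if $a_v\notin J_v$.

The box is not restored on backtracking. It only shrinks, and it always contains $p$.

**Lemma 3** *Let $\mu_j$ be the fraction of nodes of depth $j$ that are missed. The average of $\big(L(a_{v_1},\dots,a_{v_n})-L(p)\big)_+$ over all branches $v_1,\dots,v_n$ is at most $5n\gamma+\sum_j\mu_j$.*

**Proof:** For a node $v$ with ancestor values $a$, put

$$\operatorname{in}(v)=M_a(a_v;B^-_v),\qquad\operatorname{out}(v)=M_a(a_v;B_v^+).$$

Here $B_v^-$ is the box on arrival at $v$, and $B_v^+$ is the box when the subtree of $v$ is finished. For the root, let $\operatorname{out}$ be the infimum of $L$ over the final box, which is at most $L(p)$.

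The difference $\Delta(v)=\operatorname{out}(v)-\operatorname{in}(v)$ is nonnegative, and it vanishes at depth $n$. At smaller depths, $B_v^+$ is the arrival box of the next sibling. By Lemma 2, the average of $\Delta$ over $T$ siblings is at most $K/T+\gamma\le2\gamma$.

Let $v$ have depth $j$ and parent $w$, and suppose that $v$ is not missed. If $(u,y)$ lies in sides $j,\dots,n$ of $B_w^+$, then $u\in J_v$ and $y$ lies in the corresponding sides of $B_v^-$. Hence

$$L(a,u,y)\ge M_a(u;B^-_v)\ge\operatorname{in}(v)-3\gamma.$$

Taking the infimum gives $\operatorname{in}(v)\le\operatorname{out}(w)+3\gamma$. Since all values lie in $[0,1]$, every non-root node therefore satisfies

$$\operatorname{out}(v)-\operatorname{out}(w)\le\Delta(v)+3\gamma+\mathbf 1_{\{v\text{ is missed}\}}.$$

Sum this along a branch, noting that $\operatorname{out}(v_n)=L(a_{v_1},\dots,a_{v_n})$. The sum of the right-hand sides is nonnegative, so it bounds the positive part in the statement. Averaging over branches completes the proof. $\square$

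**Lemma 4** *Let each $\mathcal F_i$ have pseudo-dimension at most $d$, let $0<\delta\le1/2$, and define $\Lambda$ as in Eq. (3.1). From a sample of size at most $C_nd\Lambda K^{n-1}\gamma^{-n}$, one can form a list $\mathcal G\subseteq\mathcal F$ with*

$$\ln|\mathcal G|\le C_nd\Lambda(K/\gamma)^{n-1}$$

*and the following property. For each fixed $f\in\mathcal F$, with probability at least $1-\delta$, some $g\in\mathcal G$ satisfies $P(\ell_g-\ell_f)_+\le6n\gamma$.*

**Proof:** Give each non-root node $v$ its own sample $S_v$ of size $s_0=\lceil C_nd\Lambda/\gamma\rceil$, and let $S$ consist of all $Ws_0$ observations.

For $f\in\mathcal F$, run the search at every $x\in X$ with target $p=f(x)$. At a node $v$ of depth $j$, step 1 produces intervals $J_v(x)$. Choose a *surrogate* $g_v\in\mathcal F_j$ such that

$$g_v(x)\in J_v(x)\qquad\text{for all }x\in S_v.$$

One exists, since $f_j$ qualifies. The choice is made by a fixed selection that depends only on $j$ and the pairs $(x,J_v(x))$, $x\in S_v$. In step 2, assign $a_v=g_v(x)$. Let $\mathcal G$ consist of the composite fusers $(g_{v_1},\dots,g_{v_n})$, over all branches and all $f\in\mathcal F$.

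We first bound $|\mathcal G|$. The *record* of $f$ at $v$ is the array $(J_v(x))_{x\in S}$. The records at the nodes preceding $v$ determine their surrogates as functions on $X$. They also determine the current boxes at the points of $S$, and hence the partitions used there at $v$. By fact (i), the record at $v$ then has at most $(eWs_0N/d)^d$ possible values. Thus

$$|\mathcal G|\le T^{n-1}(eWs_0N/d)^{dW},$$

which gives the stated bound.

Now fix $f$. The map $x\mapsto J_v(x)$ depends only on $f$ and the samples of earlier nodes, so it is independent of $S_v$. By fact (i), the sets $\{x:g(x)\notin J_v(x)\}$, $g\in\mathcal F_j$, have at most $(4es_0/d)^d$ traces on $2s_0$ points. By fact (ii), with the constant in $s_0$ large enough,

$$P\{x:g_v(x)\notin J_v(x)\}\le\gamma$$

except with probability $\delta/W$. Suppose this holds at all nodes. Integrating Lemma 3 over $x$ shows that the average of $P(\ell_g-\ell_f)_+$ over the branches is at most $6n\gamma$. $\square$

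Selecting from $\mathcal G$ with Hoeffding's inequality would give the exponent $n+1$. A localized chaining argument removes the extra factor.

**Proof of Theorem 2:** Form $\mathcal G$ by Lemma 4 with confidence parameter $\delta/2$. Draw a second sample of size $s'=\lceil C_n'd\Lambda^3K^{n-1}\gamma^{-n}\rceil$, with empirical distribution $P'$. Let $\hat f$ minimize $P'\ell_g$ over $g\in\mathcal G$.

Write $r(g)=E(g)-E^*$, and fix $f$ with $r(f)\le\gamma$. With probability at least $1-\delta/2$, some $g^*\in\mathcal G$ has $r(g^*)\le(6n+1)\gamma$. We condition on such a list.

Let $\beta_i=2^i\gamma$, and let $q\le2\Lambda$ be the least integer with $\beta_q\ge1$. For the analysis only, we construct finite sets $\mathcal G_i\subseteq\mathcal F$ and maps $\pi_i:\mathcal G\to\mathcal G_i$ such that

$$P(\ell_{\pi_ig}-\ell_g)_+\le6n\beta_i\qquad\text{for all }g\in\mathcal G. \tag{3.2}$$

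Take $\mathcal G_0=\mathcal G$ with the identity map, and take $\mathcal G_q$ to be any singleton $\{g_0\}$. For $0<i<q$, unite $\lfloor\log_2|\mathcal G|\rfloor+1$ independent lists from Lemma 4, at scale $\beta_i$ and confidence $1/2$. With positive probability the union serves every $g\in\mathcal G$, and we fix such an outcome. Since $\ln(\log_2|\mathcal G|+1)\le C_nd\Lambda$, we obtain, for $0\le i<q$,

$$H_i:=\ln\frac{4q|\mathcal G_i||\mathcal G_{i+1}|}{\delta}\le C_nd\Lambda(K/\beta_i)^{n-1}.$$

As $n\ge2$ and $\beta_i\ge\gamma$, it follows that $H_i/s'\le c\gamma^2/(\beta_iq^2)$. The constant $c$ can be made as small as desired by increasing $C_n'$.

Because $\pi_ig\in\mathcal F$, we have $E(\pi_ig)\ge E^*$. This turns Eq. (3.2) into a two-sided bound:

$$P|\ell_{\pi_ig}-\ell_g|=2P(\ell_{\pi_ig}-\ell_g)_++E(g)-E(\pi_ig)\le12n\beta_i+r(g).$$

Thus $h_{i,g}=\ell_{\pi_ig}-\ell_{\pi_{i+1}g}$ satisfies $Ph_{i,g}^2\le36n\beta_i+2r(g)$. For each $i$ there are at most $|\mathcal G_i||\mathcal G_{i+1}|$ such functions. By fact (iii), with probability at least $1-\delta/2$, all of them satisfy

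$$|(P'-P)h_{i,g}|\le\frac{\sqrt{c\,(72n\gamma^2+4\gamma r(g))}+2c\gamma}{q}\le\frac{\gamma+r(g)}{4q},$$

provided $c$ is small enough in terms of $n$. Summing over $i$ gives

$$|(P'-P)(\ell_g-\ell_{g_0})|\le\frac{\gamma+r(g)}4\qquad\text{for all }g\in\mathcal G.$$

Since $P'\ell_{\hat f}\le P'\ell_{g^*}$, we get $r(\hat f)-r(g^*)\le(2\gamma+r(\hat f)+r(g^*))/4$. Therefore

$$r(\hat f)\le\frac{5r(g^*)+2\gamma}{3}\le\frac{30n+7}{3}\gamma\le\epsilon.\qquad\square$$

## 4 Laws That Do Not Permit Fusion

We now show that failure of either condition defeats every rule.

**Theorem 3** *Suppose that $V(\gamma)$ or $K(\gamma)$ is infinite for some $\gamma>0$. Then there are $\epsilon_0>0$ and classes of pseudo-dimension at most 1, with one sensor per parameter and the isolation property, for which the following holds. For every $s$ and every fusion rule, some finitely supported $P$ gives*

$$\mathbf P\big[E(\hat f)-E^*>\epsilon_0\big]\ge1/7.$$

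Here and in Section 5 we use two elementary observations.

(iv) Let $U$ be linearly ordered, and let $u\mapsto f_u(x)$ be monotone for each $x$, in either direction. Then $\{f_u\}$ has pseudo-dimension at most 1, since two thresholds cut $U$ into at most three intervals.

(v) Let $z$ be uniform on $\{0,1\}^q$. Suppose that each observation reveals one uniformly chosen bit of $z$ with probability $\lambda$, and carries no other information about $z$. If $\lambda s\le q/2$, then any guess of $z$ errs in more than $q/8$ bits with probability at least $1/7$. Indeed, at least half of the bits remain unseen in expectation, so the expected fraction of errors is at least $1/4$.

We first extract a regular configuration from the law. Let $A\subseteq\{1,\dots,n\}$ be nonempty. A function $\psi:\mathbb Z^A\to[0,1]$ is a *pattern* of $L$ if, for all $k\ge1$ and $\eta>0$, there are strictly monotone maps $\varphi_i:\{-k,\dots,k\}\to I$ for $i\in A$, and constants $\varphi_i\in I$ for $i\notin A$, such that

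$$|L(\varphi(t))-\psi(t)|\le\eta\qquad\text{for all }t\in\{-k,\dots,k\}^A. \tag{4.1}$$

Here $\varphi(t)$ has coordinates $\varphi_i(t_i)$ for $i\in A$, and $\varphi_i$ otherwise.

**Lemma 5** *Under the hypothesis of Theorem 3, there are a pattern $\psi$, invariant under adding 2 to all coordinates, and numbers $\alpha\ge0$, $\beta>0$, such that $\bar\psi(t)=(\psi(t)+\psi(-t))/2$ satisfies:*

*(a) $\bar\psi(t)=\alpha$ if all $t_i$ equal the same even integer;*

*(b) $\bar\psi(t)\ge\alpha+\beta$ if $t$ is nonconstant, or if $|A|=1$ and $t$ is odd.*

**Proof:** Suppose first that $V(\gamma)=\infty$. Lines in some fixed direction $i$ carry arbitrarily many disjoint $\gamma$-jumps. By discarding jumps, we may assume that they share no endpoints and all have the smaller value on the same side. We may also assume that their smaller values agree within any prescribed tolerance, and likewise their larger values. By compactness we obtain a pattern on $A=\{i\}$ that equals $\alpha$ at even integers and $\alpha+\beta$ at odd integers, with $\beta\ge\gamma$.

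Now suppose that $K(\gamma)=\infty$. There are arbitrarily long sequences with no recombination satisfying Eq. (2.2), and their subsequences inherit this property. Color each tuple $k_1<\dots<k_n$ by the signs of $p_i^{k_2}-p_i^{k_1}$, together with the values

$$L\big(p_1^{k_{\tau(1)}},\dots,p_n^{k_{\tau(n)}}\big),\qquad\tau:\{1,\dots,n\}\to\{1,\dots,n\},$$

rounded to multiples of $\eta$. By Ramsey's theorem there are arbitrarily long monochromatic subsequences. Drop their last $n$ terms. Each coordinate is then constant or strictly monotone, and the rounded value of $L(p_1^{t_1},\dots,p_n^{t_n})$ depends only on the order relations among the $t_i$.

Let $A$ be the set of nonconstant coordinates. We have $|A|\ge2$, since otherwise every recombination is a term of the sequence. There are finitely many choices of $A$ and of order relations. Letting the length grow and $\eta\to0$, compactness yields a pattern $\psi$ that is *order-invariant*, meaning that it depends only on these relations. Moreover, $\psi(t)\ge\psi(0)+\gamma$ for strictly increasing $t$.

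Given $t\in\mathbb Z^A$ and a level set $A'$ of $t$, define the *refinement*

$$\psi'(t')=\psi(bt+t'),\qquad t'\in\mathbb Z^{A'},$$

where $t'$ is extended by zero and $b$ is any integer above $2\max_i|t'_i|$. This is an order-invariant pattern on $A'$, with $\psi'(0)=\psi(t)$. There are two cases.

*Case 1: $\psi$ is not constant on tuples with distinct entries.* Then exchanging some two entries that are adjacent in the order changes its value. Tie these entries and refine. We obtain a two-variable pattern which, after naming its variables suitably, satisfies $\alpha:=\psi'(0,1)<\psi'(1,0)$. The pattern $\psi'(2t_1,2t_2+1)$ equals $\alpha$ for $t_1\le t_2$, and equals $\psi'(1,0)$ otherwise. It satisfies the lemma with $\beta=(\psi'(1,0)-\alpha)/2$.

*Case 2: $\psi$ has a single value $\kappa$ on tuples with distinct entries.* Then $\psi(0)<\kappa$. Among the tuples with $\psi(t)<\kappa$, choose one with the most distinct entries. It has a level set $A'$ with $|A'|\ge2$. The refinement equals $\alpha=\psi(t)$ on constant tuples. By the choice of $t$, it is at least $\kappa$ on all others. It satisfies the lemma with $\beta=\kappa-\alpha$. $\square$

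**Proof of Theorem 3:** Take $\psi$ from Lemma 5, and fix $i_0\in A$. Identify each string $u\in\{0,1\}^D$ with the integer it represents, and denote its $k$th bit by $u(k)$. The *states of level $D$* are the tuples

$$x=(D,k,b,\sigma),\qquad1\le k\le D,\quad b\in\{0,1\},\quad\sigma=\pm1.$$

For each state of each level $D\ge1$, choose $\varphi^x$ satisfying Eq. (4.1) for $|t_i|\le2^{D+1}$, with $\eta=\beta/32$. For $i\in A$, we can make the ranges of the maps $\varphi_i^x$ disjoint for different states. To do so, treat the states in sequence, realize $\psi$ on a much longer window, and pass to an evenly shifted subwindow that avoids the finitely many values already used.

For $i\in A$, put

$$w_{i,u}(x)=\varphi_i^x\Big(\sigma\big(2u+\mathbf 1_{\{i=i_0,\ u(k)\ne b\}}\big)\Big).$$

In state $x$, sensor $i$ reads $w_{i,0}(x)$, and this reading identifies $x$. Let $f_{i,D,u}$ map the reading of each state $x$ of level $D$ to $w_{i,u}(x)$, and leave all other numbers unchanged. Let $\mathcal F_i$ consist of all these maps. For $i\notin A$, sensor $i$ reads $\varphi_i^x$, and $\mathcal F_i$ consists of the identity alone.

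Each class contains the identity. By (iv), two readings of the same level cannot be shattered. Two readings of different levels cannot be shattered either, since no fuser changes both. Thus the pseudo-dimensions are at most 1.

Given $s$, take $D\ge2s$. For $z\in\{0,1\}^D$, let $P_z$ be uniform on the states $(D,k,z(k),\sigma)$. On these states, every composite fuser is described by strings $u_i\in\{0,1\}^D$, $i\in A$. Averaging over $\sigma$ and applying Lemma 5, its expected violation is at least

$$\alpha-\eta+\frac{\beta}{D}\,\big|\{k:u_{i_0}(k)\ne z(k)\}\big|.$$

Taking all $u_i=z$ shows that $E^*\le\alpha+\eta$. By (v), some $z$ makes the excess violation larger than $\beta/8-2\eta=\beta/16$ with probability at least $1/7$. $\square$

**Corollary 1** *The law $\mathbf 1_{\{p_1\ne p_2\}}$ is not fusable.*

Indeed, distinct points of the diagonal show that $K(1/2)=\infty$. This law has variation at most 2 in each parameter, and it satisfies the monotonicity condition of [11]. Hence Theorem 1 of [11] does not hold as stated. Its proof multiplies covering numbers obtained by varying one fuser at a time, and these do not control what happens when several fusers vary together.

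The next example shows that least violation cannot replace the method of Section 3, even for a fusable law.

**Example 3:** Let $L=\mathbf 1_{\{p_1=p_2\}}$. Take equally likely states $k=1,\dots,D$, and strictly increasing maps $\varphi^k:\{0,\dots,2^{D+1}\}\to I$ with disjoint ranges. For $u\in\{0,1\}^D$, put

$$f_{1,u}(k)=\varphi^k(2u),\qquad f_{2,u}(k)=\varphi^k(2u+1-u(k)),$$

where $u=0$ gives the sensor readings. Both classes have pseudo-dimension 1, and all $D$ can be merged into one pair of classes as above.

The violation of $(f_{1,u},f_{2,u})$ in state $k$ is $u(k)$, so the class $\{\ell_f\}$ shatters arbitrarily large sets. If $u$ marks the states absent from the sample, this fuser has empirical violation 0 and expected violation at least $1-s/D$. The unfused readings never violate the law. Thus a least-violation fuser can be almost the worst possible, while Theorem 2 succeeds with $O(\epsilon^{-2}\ln^3(1/(\epsilon\delta)))$ observations. $\square$

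## 5 Laws That Require Large Samples

We now show that the factor $d/\epsilon^n$ in Theorem 2 cannot be reduced in general.

**Theorem 4** *For every $n\ge2$, there is a law $L:I^n\to\{0,1\}$ satisfying Eq. (2.3) with the following property. For all $d\ge1$ and $0<\epsilon\le1/(32n^5)$, there are classes of pseudo-dimension at most $d$, with one sensor per parameter and the isolation property, such that every rule using $s\le c_nd/\epsilon^n$ observations has*

$$\mathbf P\big[E(\hat f)>\epsilon\big]\ge1/7$$

*for some finitely supported $P$ with $E^*=0$.*

For an integer $R\ge2$, let $D=R^{n-1}$, and order $U=\{0,1\}^D$ lexicographically. A *test* is the union of a separated family of boxes in $U^n$, each side being a union of at most two intervals of $U$. The main step is that very few tests detect any disagreement among $n$ strings.

**Lemma 6** *There are at most $n^5R$ tests whose union is the set of nonconstant tuples in $U^n$.*

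**Proof:** For a binary word $w$, let $[w]\subseteq U$ be the interval of strings beginning with $w$. If $n=2$, then $D=R$. For each $0\le\theta<R$, the boxes $[w0]\times[w1]$ with $|w|=\theta$ form a test, and so do their transposes. These $2R$ tests suffice.

Let $n\ge3$. We use three types of test, each with one box for every admissible word $w$. The coordinates named in a test are distinct, and the others are unrestricted.

- **Type A.** Fix coordinates $a,b,i$ and a multiple $\theta\in(0,D]$ of $R^{n-2}$. For $|w|=\theta$, require $u_a,u_b\in[w]$ and $u_i\notin[w]$.
- **Type B.** Fix coordinates $a,b,i,i'$, and integers $1\le j\le n-3$ and $1\le c<R$. For $|w|<D$ with $|w|\equiv cR^j\pmod{R^{j+1}}$, let $w'$ be $w$ without its last $cR^j$ letters. Require $u_a,u_b\in[w]$ and $u_i,u_{i'}\in[w']\setminus[w]$.
- **Type C.** Fix coordinates $a,b,i$ and an integer $1\le c<R$. For $|w|<D$ with $|w|\equiv c\pmod R$, let $w'$ be $w$ without its last $c$ letters. Require $u_a\in[w0]$, $u_b\in[w1]$ and $u_i\in[w']\setminus[w]$.

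There are at most $(2n^3+(n-3)n^4)R\le n^5R$ of these sets, and none contains a constant tuple.

To check separation, consider distinct words $w,v$ of one family. If neither is a prefix of the other, their boxes are disjoint in coordinates $a$ and $b$. Otherwise the type is B or C, and we may assume that $w$ is a proper prefix of $v$. The congruence condition then makes $w$ a proper prefix of $v'$. In type B, the boxes are therefore disjoint in coordinates $i$ and $i'$. In type C, they are disjoint in coordinate $i$ and in one of $a,b$.

Now take a nonconstant tuple. Choose $a\ne b$ such that $u_a,u_b$ have the longest common prefix, and let $h$ be its length. If $h=D$, a test of type A with $\theta=D$ applies.

Otherwise, name the pair so that the next letter of $u_a$ is 0. For every other $i$, the common prefix of $u_i$ and $u_a$ has length $h_i<h$. Indeed, among three strings sharing $h$ letters, two would share $h+1$. Put $\theta_j=R^j\lfloor h/R^j\rfloor$, so that

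$$h=\theta_0\ge\theta_1\ge\dots\ge\theta_{n-1}=0.$$

We take $w$ to be a prefix of $u_a$ in each of the following cases.

- If some $h_i<\theta_{n-2}$, type A applies with $|w|=\theta_{n-2}$.
- If some $h_i\ge\theta_1$, type C applies with $|w|=h$ and $|w'|=\theta_1$.
- Otherwise, the $n-2$ numbers $h_i$ lie in the $n-3$ intervals $[\theta_{j+1},\theta_j)$, $1\le j\le n-3$. Two lie in the same interval, and type B applies with $|w|=\theta_j$ and $|w'|=\theta_{j+1}$. $\square$

**Proof of Theorem 4:** Call the tests of Lemma 6 *checks*. For $1\le k\le D$ and $b\in\{0,1\}$, define the *probe*

$$Q_{k,b}=\{(u,\dots,u):u(k)\ne b\}.$$

It is also a test, with single points as boxes.

A *state* is a triple $x=(R,l,Q)$, where $R\ge2$, $l\ge1$, and $Q$ is a check or probe for $R$. Assign pairwise disjoint intervals $I_x\subset I$ of positive length to these countably many states. Divide $I_x$ into consecutive subintervals indexed by $U$, with midpoints $\varphi^x(u)$. Replacing strings by their subintervals turns $Q$ into a subset of $I_x^n$. Let $L$ be the indicator of the union of these subsets over all states. Boxes of different states are disjoint in every coordinate, so Example 2 gives Eq. (2.3).

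Given $d$ and $\epsilon$, take $R=\lfloor1/(16n^5\epsilon)\rfloor\ge2$. In state $x$, every sensor reads $\varphi^x(0)$. For $(u^1,\dots,u^d)\in U^d$, consider the fuser that maps the reading of $x=(R,l,Q)$ to $\varphi^x(u^l)$ for $l\le d$, and leaves other numbers unchanged. Let each $\mathcal F_i$ consist of these fusers. It contains the identity. By (iv), a shattered set has at most one reading for each $l$, so the pseudo-dimension is at most $d$.

A composite fuser is now an array of strings $(u_i^l)$. It violates the law in state $(R,l,Q)$ exactly when $(u_1^l,\dots,u_n^l)\in Q$.

Let $\lambda=1/(2n^5R)$. For $z=(z^1,\dots,z^d)\in U^d$, define $P_z$ as follows. Choose $l\le d$ uniformly. With probability $\lambda$, choose $k$ uniformly and use the probe $Q_{k,z^l(k)}$. Otherwise use a uniformly chosen check. The choice $u_i^l=z^l$ shows that $E^*=0$.

Given $l$, each check has probability at least $\lambda$. A nonconstant tuple $(u_1^l,\dots,u_n^l)$ therefore has conditional expected violation at least $\lambda$. A constant tuple pays $\lambda/D$ for each bit in which it differs from $z^l$. In both cases,

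$$E(f)\ge\frac{\lambda}{dD}\,\big|\{(l,k):u_1^l(k)\ne z^l(k)\}\big|.$$

Suppose that $s\le dD/(2\lambda)=n^5dR^n$. By (v) with $q=dD$, some $z$ gives $E(\hat f)>\lambda/8\ge\epsilon$ with probability at least $1/7$. Since $R\ge1/(32n^5\epsilon)$, the theorem follows. $\square$

Informally, the checks remove the benefit of recombination. With only $O(1/\epsilon)$ states, they force the $n$ fusers to agree on a string whose length is of order $\epsilon^{-(n-1)}$. Each bit of that string then takes on the order of $1/\epsilon$ observations to appear.

## 6 Conclusions

We characterized the bounded laws that permit distribution-free fusion when each parameter has its own, arbitrary class of finite pseudo-dimension. Under a uniform bound on the variation in each parameter, the recombination property is exactly the additional condition needed. For fusable binary-valued laws of $n$ parameters, the worst-case sample size is of order $d/\epsilon^n$, up to logarithmic factors and constants depending on the law.

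Our method is not claimed to be computationally efficient, and its bound need not be tight for an individual law. The lower bounds use specially constructed classes and dependent sensor readings, so they leave room for better guarantees with linear fusers or independent errors. It would be of interest to determine the exponent of specific laws such as $\mathbf 1_{\{p_1+p_2=p_3\}}$, and whether a binary-valued law can have a non-integer exponent.
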